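# The curse of dimensionality in additive wavelet regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models are valued because their risk grows only mildly with the number of covariates $p$. We show that this protection fails for efficient, spatially adaptive estimators. If an additive function has $k$ nonzero wavelet coefficients, best subset selection has risk $O(k\log(pn)/n)$ on every design. We construct explicit designs with $p\le\log n$, each covariate uniform on a dyadic grid, on which every polynomial-time estimator has worst-case risk at least $\exp(p^c)\,k/n$. The estimator need not be sparse or additive. This result assumes that some constant-depth circuit family with a nearly linear number of gates is pseudorandom, as is conjectured for published candidates. Without any assumption, we prove a loss of $\exp(p^{1/2-o(1)})$ for low-degree estimators, and show that no dictionary of polynomial size exposes the signal. Both results follow from a representation of shallow circuits as sparse additive wavelet expansions.

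## 1 Introduction

We study the recovery of an additive function $f^0(\boldsymbol x)=\sum_{j=1}^pf_j^0(x_j)$ from $n$ observations $y_i=f^0(\boldsymbol x_i)+\varepsilon_i$. The design points $\boldsymbol x_i\in[0,1]^p$ are fixed and the $\varepsilon_i$ are independent $N(0,1)$. Wavelets are attractive here because of *ideal spatial adaptation*: on a regular grid, thresholding estimates a $k$-term expansion with risk of order $k\log n/n$, without knowing which terms are present (Donoho and Johnstone, 1994). Additivity is attractive because it avoids the *curse of dimensionality* (Stone, 1985). One would like a fast method that has both properties on any design.

Haris, Simon and Shojaie (2018) pursue this goal with `waveMesh`, a convex wavelet estimator for irregular designs. They object that earlier proposals reintroduce the curse by estimating the design density. Their own fast rates need a compatibility condition, which can fail already for $p=2$: take two equal covariates and $f_2=-f_1$. Related guarantees for additive models are given by Petersen et al. (2016), Sadhanala and Tibshirani (2019), Tan and Zhang (2019) and Ferrere et al. (2026). These concern convex smoothness classes or restrict the design. They do not determine how the cost of ideal adaptation depends on $p$.

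Known computational lower bounds come from sparse linear regression. They cover estimators with sparse output (Zhang et al., 2014) and separable penalties (Zhang et al., 2017). Under low-degree conjectures they also cover unrestricted estimators (Buhai et al., 2024; Kelner et al., 2024); see Chandrasekaran et al. (2025) for a recent account. However, a linear model can never exhibit a curse of dimensionality. Least squares has risk at most $p/n$, so it loses at most a factor $p$.

In this paper, we show that for additive wavelet models the loss is exponential in a power of $p$. In particular, no efficient estimator satisfies an oracle inequality with a factor polynomial in $p$ and $\log n$. If the individual components may be large, efficient estimators can be inconsistent where best subset selection is consistent. These statements rest on a cryptographic assumption. We also prove unconditional versions for low-degree estimators and for dictionaries adapted to the design. To our knowledge, no loss superpolynomial in $p$ was previously known.

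Section 2 presents the design and the representation behind the results. Section 3 states the lower bounds, and Section 4 discusses their limits. All proofs are in the supplementary material.

## 2 Methodology

### 2.1 Short background on sparse wavelet models

Throughout, $n=2^J$. Let $\psi$ be a bounded, piecewise continuous mother wavelet that vanishes outside $[0,2^\nu)$ for some integer $\nu\ge0$. We assume that $\psi$ can be evaluated to accuracy $\delta$ in time polynomial in $1/\delta$. The Haar and Daubechies wavelets qualify. We use the periodized basis on $[0,1]$, at levels below $J$.

Let $\mathcal F(k)$ consist of the functions $\sum_jf_j(x_j)$ whose components have at most $k$ nonzero coefficients in total and satisfy $\|f_j\|_\infty\le1$. Bold letters denote vectors of values at the design points. An estimator is any map from the data to $\widehat{\boldsymbol f}\in\mathbb R^n$, and its risk is
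$$
\mathcal R(\widehat{\boldsymbol f},f^0)=n^{-1}\,\mathbb E\|\widehat{\boldsymbol f}-\boldsymbol f^0\|_2^2 .
$$
On every design, least squares over all $k$-term expansions has
$$
\mathcal R(\widehat{\boldsymbol f},f^0)\le Ck\log(pn)/n \tag{1}
$$
whenever $f^0$ has $k$ terms, bounded or not (Birgé and Massart, 2001). Thus there is no statistical curse.

### 2.2 A design built from binary digits

Fix positive integers $a<p$ and $b$, and a power of two $N$ with $2^{ab}\le N\le n$. Put $h=n/N$. Number the observations $i=0,\dots,n-1$, and cut the $J$ binary digits of $i$ into consecutive strings,
$$
i=(v,z_1,\dots,z_a,u).
$$
Each $z_j$ has $b$ digits and $u$ has $\log_2h$ digits. Covariate $j$ is obtained by deleting $z_j$. In binary notation,
$$
x_{ij}=0.\,v\,z_1\cdots z_{j-1}z_{j+1}\cdots z_a\,u\quad(j\le a),\qquad x_{ij}=i/n\quad(j>a). \tag{2}
$$
We call (2) a *digit design*. Each covariate on its own is exactly uniform on a dyadic grid.

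Let $\boldsymbol g\in\mathbb R^h$ be the unit vector proportional to $(\psi(2^\nu u/h))_{0\le u<h}$. For a function $F$ on the $N$ strings $(v,z)$, define $\boldsymbol f_F\in\mathbb R^n$ by
$$
(\boldsymbol f_F)_i=F(v,z)\,g_u. \tag{3}
$$
Observing $\boldsymbol f_F$ in noise is equivalent to observing each value of $F$ with a standard Gaussian error.

One wavelet in the last covariate produces the pattern $\boldsymbol g$ on a single string $(v,z)$. One wavelet in covariate $j\le a$ produces it on all $2^b$ strings that differ only in $z_j$. So $\boldsymbol f_F$ has few coefficients if $F$ agrees, at most strings, with a sum of functions that each ignore one block. This resembles the number-on-the-forehead model of Chandra et al. (1983). We next show that functions with this structure can look completely random.

### 2.3 Representing shallow networks

**Definition 1.** A *network* of depth $r$ and width $w\ge2$ has layers $0,\dots,r$. Layer $0$ is the input $(z_1,\dots,z_a)$. Layers $1,\dots,r-1$ have $w$ symbols each, and layer $r$ has one. The symbols of layer $l\ge1$ lie in an abelian group of order at most $2^s$ and exponent at most $2^\mu$, for integers $1\le\mu\le s$. Each is a sum of arbitrary functions of single symbols of layer $l-1$. The output is an arbitrary function of the last symbol, with values in $[-1,1]$. The *size* of the network is
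$$
V=\mu^2(s+\log w)^2w .
$$

Fan-in is unrestricted. For example, a constant-depth circuit with $\lambda$ inputs and $O(\lambda)$ majority or modular gates is a network of size $\lambda^{1+o(1)}$, whose symbols record the sums entering the gates.

**Proposition 1.** *There is a constant $C_r$ with the following property. Let $F$ be computed by a network of depth $r$ and size $V$ on $a$ inputs from finite alphabets. Suppose that $s\le\tau\le V$ and*
$$
a\ge C_r\,\mu^2\,V(\tau/V)^{2^{1-r}}. \tag{4}
$$
*Then*
$$
F=F_1+\dots+F_a+R, \tag{5}
$$
*where $F_j$ does not depend on $z_j$, $\sum_j\|F_j\|_\infty\le a^{3a}$, and $R$ is nonzero on at most a fraction $re^{-\tau}$ of the inputs.*

Condition (4) allows $V$ to exceed $a$ by a power of $a$. This leaves room for a cryptographic key longer than the input.

The starting point is known. A modular sum of $w$ terms equals a polynomial of degree about $\sqrt w$ outside a rare event. Alman and Williams (2015, 2017) use this for probabilistic polynomials and matrix rigidity, and Daniely (2016) for hardness of learning. Composing such polynomials multiplies their degrees, which is useless after two layers. We instead expand each monomial in the characters of its layer. A character is again a *single* modular sum of the preceding layer, however many symbols it involves. The resulting recursion has the same exponents as that of Bun et al. (2019) for the approximate degree of AND–OR circuits.

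## 3 Theoretical results

We first state the assumption used for arbitrary polynomial-time estimators. Some assumption is unavoidable, because (1) could be attained efficiently if $\mathrm P=\mathrm{NP}$.

**Assumption 1 (depth $r$).** For each $\lambda$ there is a random function $G_\lambda:\{0,1\}^\lambda\to\{-1,0,1\}$, always computed by a network of depth $r$ with $w\le\lambda^{1+o(1)}$ and $s\le\lambda^{o(1)}$. There is also a random function $G^*_\lambda$ with i.i.d. values in $\{-1,0,1\}$, each of $\pm1$ having probability at least $1/3$. For every $\eta>0$, every randomized algorithm with oracle access and running time $2^{\lambda^{1-\eta}}$ accepts $G_\lambda$ and $G^*_\lambda$ with probabilities that differ by $o(1)$.

Boneh et al. (2018) propose a strong pseudorandom function of this form. It encodes the input by a linear code modulo 3, applies a secret linear map modulo 2 to the binary digits of the result, and adds the outputs modulo 3. Here $r=3$, $w=O(\lambda)$ and $s=2$. Its conjectured exponential security implies Assumption 1.

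A candidate with $r=2$ is the rounded subset product with small modulus (Banerjee et al., 2012, 2014). Its first layer adds discrete logarithms, and its second computes one coefficient of the product. Any one secure family suffices.

**Theorem 1.** *Suppose Assumption 1 holds with depth $r$. Fix $0<c<2^{1-r}$ and $0<\gamma<1$, and let $k=\lfloor n^\gamma\rfloor$. There is an explicit sequence of digit designs, with $(\log n)^{1/2}\le p\le\log n$, on which every randomized polynomial-time estimator satisfies*
$$
\sup_{f^0\in\mathcal F(k)}\mathcal R(\widehat{\boldsymbol f},f^0)\ \ge\ \exp(p^c)\,\frac kn
$$
*for all sufficiently large $n$.*

On these designs the minimax risk is $O(p^2k/n)$ by (1). The estimator may know $k$ and the noise level, and may return any vector. The depth-three candidate gives every $c<1/4$, and a depth-two candidate gives every $c<1/2$.

The gap becomes qualitative when only the regression function is bounded. Let $\mathcal F'(k)$ be defined like $\mathcal F(k)$, with the bounds on the components replaced by $\max_i|f(\boldsymbol x_i)|\le1$.

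**Corollary 1.** *Under Assumption 1, take $c$ and $p$ as in Theorem 1, and let $k=\lfloor n\exp(-p^c)\rfloor$. There are digit designs on which the minimax risk over $\mathcal F'(k)$ tends to zero, while the worst-case risk of every polynomial-time estimator stays above a positive constant.*

Our next theorem is unconditional. It gives a prior on sparse additive functions that has the same low-order moments as a dense vector of random signs.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Fix $0<\gamma<1$, let $k=\lfloor n^\gamma\rfloor$, and let $n$ be sufficiently large. Suppose that $2\le p\le\sqrt{\log n}$, that $D=2^d$ for an integer $d\ge1$, and that*
$$
b=\Big\lfloor\frac{c_0\sqrt p}{(d\log p)^2}\Big\rfloor\ge1 .
$$
*Then there are a digit design with $N\ge2^bk/(4p)$ and a prior $\pi$ on $\mathcal F(k)$ under which $\boldsymbol f^0=\boldsymbol f_F$, and any $D$ of the $N$ values of $F$ are independent uniform signs. Consequently:*

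*(a) Every estimator whose coordinates are polynomials in $\boldsymbol y$ of degree at most $D/2$ satisfies*
$$
\mathbb E_\pi\,\mathcal R(\widehat{\boldsymbol f},f^0)\ge\frac{2^b}{20p}\cdot\frac kn .
$$

*(b) For any fixed unit vectors $\boldsymbol\phi_1,\dots,\boldsymbol\phi_M\in\mathbb R^n$ with $1\le\lceil\log M\rceil\le D/2$,*
$$
\mathbb E_\pi\max_m\langle\boldsymbol f^0,\boldsymbol\phi_m\rangle^2\le e\lceil\log M\rceil,
\qquad\text{although }\|\boldsymbol f^0\|_2^2=N .
$$

Polynomials of polylogarithmic degree are a standard proxy for efficient estimators (Schramm and Wein, 2022). For such degrees and $p=\lfloor\sqrt{\log n}\rfloor$, the loss in (a) is $\exp(p^{1/2-o(1)})$. It remains exponential in a power of $p$ for degrees as large as $\exp(p^{1/5})$.

Part (b) concerns the strategy of replacing wavelets by a dictionary adapted to the design, as in Kelner et al. (2023). A $k$-sparse vector of energy $N$ in an orthonormal basis has a squared coefficient of at least $N/k\ge2^b/(4p)$. Here, in any dictionary of polynomial size, the largest correlation with the signal is of the order produced by noise. Thresholding and the lasso, tuned at a large multiple of $\sqrt{\log M}$, therefore return zero with probability at least one half.

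Two variations are worth recording. First, for the Haar wavelet, members of $\mathcal F(k)$ are additive step functions with at most $3k$ jumps. The theorems thus apply to the model of Petersen et al. (2016). Second, Theorem 1 also holds when the covariates are drawn independently from the uniform distribution $P$ on the digit design and the loss is measured in $L^2(P)$.

## 4 Conclusion

Additivity removes the statistical curse of dimensionality on every design. Under Assumption 1, a computational curse remains: ideal spatial adaptation costs a factor exponential in a power of $p$. This happens with at most logarithmically many covariates, each of them regularly spaced. A guarantee that is polynomial in $p$ must therefore restrict either the joint design or the signals.

The results have limits. We do not derive Assumption 1 from a worst-case hypothesis, and the unconditional theorem covers restricted classes of estimators. The bounds concern sparse expansions rather than a fixed Besov ball, and they give only a constant factor when $p$ is bounded. We do not know whether the loss can be as large as $\exp(cp)$.

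## References

J. Alman and R. Williams (2015). Probabilistic polynomials and Hamming nearest neighbors. *FOCS*.

J. Alman and R. Williams (2017). Probabilistic rank and matrix rigidity. *STOC*.

A. Banerjee, C. Peikert and A. Rosen (2012). Pseudorandom functions and lattices. *EUROCRYPT*.

A. Banerjee, H. Brenner, G. Leurent, C. Peikert and A. Rosen (2014). SPRING: Fast pseudorandom functions from rounded ring products. *FSE*.

L. Birgé and P. Massart (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.

D. Boneh, Y. Ishai, A. Passelègue, A. Sahai and D. J. Wu (2018). Exploring crypto dark matter: New simple PRF candidates and their applications. *TCC*.

R.-D. Buhai, J. Ding and S. Tiegel (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

M. Bun, R. Kothari and J. Thaler (2019). Quantum algorithms and approximating polynomials for composed functions with shared inputs. *SODA*.

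A. Chandra, M. Furst and R. Lipton (1983). Multi-party protocols. *STOC*.

G. Chandrasekaran, R. Meka and K. Stavropoulos (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

A. Daniely (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.

D. Donoho and I. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

B. Ferrere, F. Gamboa and J.-M. Loubes (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

V. Guruswami, C. Umans and S. Vadhan (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56.

A. Haris, N. Simon and A. Shojaie (2018). Wavelet regression and additive models for irregularly spaced data. *NeurIPS*; arXiv:1903.04631.

J. Kelner, F. Koehler, R. Meka and D. Rohatgi (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

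J. Kelner, F. Koehler, R. Meka and D. Rohatgi (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.

A. Petersen, D. Witten and N. Simon (2016). Fused lasso additive model. *J. Comput. Graph. Statist.* 25.

A. Razborov and S. Rudich (1997). Natural proofs. *J. Comput. System Sci.* 55.

V. Sadhanala and R. J. Tibshirani (2019). Additive models with trend filtering. *Ann. Statist.* 47.

T. Schramm and A. Wein (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.

C. Stone (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.

Z. Tan and C.-H. Zhang (2019). Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.* 47.

Y. Zhang, M. Wainwright and M. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.

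Y. Zhang, M. Wainwright and M. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* 11.

---

# Supplementary material

## A Proofs for the representation

We write $\mathsf e(t)=\exp(2\pi\sqrt{-1}\,t)$.

**Lemma 1 (One modular sum).** *Let $M\le2^\mu$, $w\ge2$ and $\tau\ge\mu\ge1$, and put $W=2\mu\sqrt{w\tau}$. There is a random function $P:\mathbb Z_M^w\to\mathbb C$ such that, for every fixed $\xi\in\mathbb Z_M^w$,*
$$
\Pr\Big\{P(\xi)\ne\mathsf e\big(\textstyle\sum_j\xi_j/M\big)\Big\}\le e^{-\tau}.
$$
*Moreover, $P$ is always a sum of at most $w^{2W}$ functions, each bounded by $1$ and depending on at most $W$ coordinates.*

*Proof.* Let $\omega_1,\dots,\omega_w$ be independent and uniform on $\mathbb Z_M$. Represent $\xi_j+\omega_j$ in $\{0,\dots,M-1\}$, and let $B_{jq}$, $0\le q<\mu$, be its binary digits. With $S_q=\sum_jB_{jq}$,
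$$
\mathsf e\big(\textstyle\sum_j\xi_j/M\big)=\mathsf e\big(-\sum_j\omega_j/M\big)\prod_{q<\mu}\mathsf e(2^qS_q/M). \tag{6}
$$
For fixed $\xi$, each $S_q$ is a sum of $w$ independent bits, and its mean does not depend on $\xi$. Let $I_q$ be the set of integers in $[0,w]$ within $\sqrt{w\tau}$ of that mean. By Hoeffding's inequality, the probability that $S_q\notin I_q$ for some $q$ is at most $2\mu e^{-2\tau}\le e^{-\tau}$.

Define $P$ by replacing the $q$th factor in (6) with its Lagrange interpolant on $I_q$,
$$
\sum_{t\in I_q}\mathsf e(2^qt/M)\prod_{t'\in I_q\setminus\{t\}}\frac{S_q-t'}{t-t'} .
$$
This equals the original factor whenever $S_q\in I_q$. Its degree is at most $m=|I_q|-1\le2\sqrt{w\tau}$.

Each denominator has modulus at least $1$. Each numerator is $\sum_j(B_{jq}-t'/w)$, a sum of $w$ functions of one coordinate, all bounded by $1$. The interpolant is therefore a sum of $(m+1)w^m\le w^{2m}$ terms, each bounded by $1$ and depending on at most $m$ coordinates. Multiplying the $\mu$ interpolants proves the lemma. ∎

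**Proof of Proposition 1.** We pass from the output to the input, one layer at a time. Define
$$
\tau_r=2\tau,\qquad\tau_{l-1}=\tau_l+4\sqrt{V\tau_l}.
$$
Since $\tau\le V$, induction gives $\tau_l\le C_r'V(\tau/V)^{2^{l-r}}$ for a constant $C_r'$. Taking $C_r=5C_r'$ in (4), we obtain
$$
a>4\mu^2\tau_1. \tag{7}
$$

**The inductive claim.** For $l=r,\dots,1$ we construct a random function $P_l$ with two properties.

1. It is a sum of at most $\exp(\tau_l-\tau)$ characters of the product group of layer $l$, with coefficients of modulus at most $1$.
2. At each fixed input, it differs from $F$ with probability at most $(r-l)e^{-\tau}$.

For $l=r$, take the Fourier expansion of the output function. It has at most $2^s\le e^\tau$ terms.

**Removing one layer.** Let $l\ge2$, and let $\chi$ be a character occurring in $P_l$. Let $\zeta_1,\dots,\zeta_w$ be the symbols of layer $l-1$. By Definition 1, the whole of layer $l$ has the form $\sum_jT_j(\zeta_j)$, for maps $T_j$ into its product group. If $M$ is the exponent of that group, then
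$$
\chi\Big(\sum_jT_j(\zeta_j)\Big)=\prod_j\chi(T_j(\zeta_j))=\mathsf e\Big(\sum_j\xi_j(\zeta_j)/M\Big) \tag{8}
$$
for some functions $\xi_j$ with values in $\mathbb Z_M$.

Apply Lemma 1 to (8), with parameter $\tau_l$ and fresh randomness, for every term of $P_l$. At a fixed input, the probability that any replacement is wrong is at most $\exp(\tau_l-\tau)\exp(-\tau_l)=e^{-\tau}$.

Each new term is bounded by $1$ and depends on at most $W=2\mu\sqrt{w\tau_l}$ symbols. Its Fourier expansion has at most $2^{sW}$ characters of layer $l-1$, with coefficients of modulus at most $1$. The logarithm of the number of terms thus increases by at most
$$
W(2\log w+s)\le4\sqrt{V\tau_l}=\tau_{l-1}-\tau_l .
$$
This constructs $P_{l-1}$.

**Putting the pieces together.** Identity (8) also holds for the characters of layer $1$, with the $a$ inputs in place of the $\zeta_j$. Apply Lemma 1 once more, with parameter $\tau_1$. By (7), every resulting term depends on at most $2\mu\sqrt{a\tau_1}<a$ inputs. There are at most $e^{\tau_1}a^{2a}\le a^{3a}$ terms, each bounded by $1$.

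At each input, their sum differs from $F$ with probability at most $re^{-\tau}$. Some realization is therefore wrong on at most that fraction of the inputs. Fix it, and assign each term to an index $j$ on which it does not depend. Let $F_j$ be the real part of the sum of the terms assigned to $j$, and put $R=F-\sum_jF_j$. ∎

## B Proofs for the lower bounds

### B.1 Initial results

**Lemma 2 (Wavelet expansion).** *Consider a digit design with $h>2^\nu$ for which $\boldsymbol g$ is defined. Suppose $|F|\le1$ and, for each $v$, the function $F(v,\cdot)$ has a decomposition as in Proposition 1 with $\tau\ge b$. Then $\boldsymbol f_F$ is the vector of values of an additive expansion with at most $(a+r)2^{-b}N$ wavelets.*

*In particular, let $k=\lfloor n^\gamma\rfloor$ and suppose $ab+a\log a=o(\log n)$. Let $N$ be the largest power of two satisfying*
$$
N\le2^bk/(a+r). \tag{9}
$$
*Then, for large $n$, the design is well defined and this expansion belongs to $\mathcal F(k)$.*

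*Proof.* Let $M\le N$ be a power of two, and let $0\le t<M$ be an integer. The function $x\mapsto\psi(2^\nu(Mx-t))$ is a multiple of a basis wavelet of level $\nu+\log_2M<J$. It vanishes outside $[t/M,(t+1)/M)$.

Take $M=2^{-b}N$, and let $t$ have the digits $(v,z)$ with $z_j$ deleted. By (2), the value of this function at $x_{ij}$ is $\psi(2^\nu u/h)$ if $i$ has those digits, and zero otherwise. So the contribution of $F_j$ to (3) needs at most $2^{-b}N$ wavelets in covariate $j$.

Next take $M=N$ and use covariate $p$. The contribution of $R$ needs one wavelet for each nonzero value, hence at most $re^{-\tau}N\le r2^{-b}N$ wavelets. This proves the first statement.

Under (9), $N=n^{\gamma+o(1)}$. Thus $2^{ab}\le N$ and $h=n^{1-\gamma+o(1)}$. By convergence of Riemann sums, $\sum_u\psi(2^\nu u/h)^2$ is of order $h$. The wavelets used within one covariate have disjoint supports, so every component is bounded by $C(1+a^{3a})h^{-1/2}=o(1)$. ∎

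**Lemma 3 (Independent values cannot be estimated).** *Let $\boldsymbol y=\boldsymbol f_F+\boldsymbol\varepsilon$, where $|F|\le1$. Given an estimator, let $\widehat F(v,z)$ be $\sum_u\widehat f_{(v,z,u)}g_u$, truncated to $[-1,1]$. Then*
$$
\sum_{v,z}\{\widehat F(v,z)-F(v,z)\}^2\le\|\widehat{\boldsymbol f}-\boldsymbol f_F\|_2^2. \tag{10}
$$
*If the values of $F$ are independent, each taking $+1$ and $-1$ with probabilities at least $1/3$, then the left side has expectation at least $N/5$.*

*Proof.* Inequality (10) follows from Bessel's inequality, because truncation can only reduce the error.

Under independence, the posterior of $F(v,z)$ depends only on $\sum_uy_{(v,z,u)}g_u$. This statistic is $F(v,z)$ plus a standard Gaussian error. Let $\varphi$ and $\Phi$ be the Gaussian density and distribution function. Since $(\theta-1)^2+(\theta+1)^2\ge2$ for all $\theta$, the Bayes risk for one value is at least
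$$
\frac23\int\min\{\varphi(t-1),\varphi(t+1)\}\,dt=\frac43\Phi(-1)>\frac15 .
$$
∎

### B.2 Using the pseudorandomness assumption

**Proof of Theorem 1.** As in Razborov and Rudich (1997), we use a procedure that recognizes structure in a table of values to distinguish a pseudorandom function from a random one.

**Choice of parameters.** Choose rationals $c_1,c_2,c_3$ with $c<c_1<c_2<c_3<2^{1-r}$, and set
$$
p=\lfloor J^{1/(1+c_2)}\rfloor,\quad a=p-1,\quad b=\lceil p^{c_1}\rceil,\quad
\lambda=\lceil J^{(1+c_3)/(1+c_2)}\rceil .
$$
For large $n$ we have $(\log n)^{1/2}\le p\le\log n$, and $ab+a\log a=o(J)$. Use the digit design with $N$ given by (9).

**Deterministic part.** Define $F(v,z)=G_\lambda(v,z,0,\dots,0)$. Fix $v$ and a realization of $G_\lambda$. In the first layer, add together the functions of the bits of each $z_j$, and absorb the contributions of the fixed bits. This gives a network for $F(v,\cdot)$ on $a$ inputs.

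We may pad its width to be at least $\lambda$, so that $V=p^{1+c_3+o(1)}$ and $\mu\le s=p^{o(1)}$. Take $\tau=b$. For large $n$ we have $s\le\tau\le V/p$, and
$$
\mu^2V(\tau/V)^{2^{1-r}}\le p^{1+c_3-2^{1-r}+o(1)}=o(a).
$$
Thus (4) holds. By Proposition 1 and Lemma 2, $\boldsymbol f_F$ is the vector of values of a member of $\mathcal F(k)$, for every realization of $G_\lambda$.

**Stochastic part.** Let a polynomial-time estimator have worst-case risk $\rho_n$ over $\mathcal F(k)$. Given an oracle, proceed as follows.

1. Query the $N$ values of $F$, and generate $\boldsymbol y=\boldsymbol f_F+\boldsymbol\varepsilon$ from (3).
2. Run the estimator, and compute $\widehat F$ as in Lemma 3.
3. Accept with probability $(4N)^{-1}\sum_{v,z}(\widehat F-F)^2\in[0,1]$.

The procedure never needs the decomposition (5). It suffices to compute $\boldsymbol g$ to inverse-polynomial accuracy, which changes the law of $\boldsymbol y$ by $o(1)$ in total variation. The polynomially many digits of $\boldsymbol y$ read by the estimator can be sampled with error $o(1)$. The running time is $2^{O(J)}$, which is at most $2^{\lambda^{1-\eta}}$ for some $\eta>0$ and all large $n$.

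By Lemma 3, the acceptance probability is at most $n\rho_n/(4N)+o(1)$ for $G_\lambda$. It is at least $1/20-o(1)$ for $G^*_\lambda$. Assumption 1 therefore gives
$$
\rho_n\ge\{1/5-o(1)\}\,N/n. \tag{11}
$$
Finally, $N>2^bk/\{2(a+r)\}$ and $b\ge p^{c_1}$. Since $c_1>c$, the right side of (11) exceeds $\exp(p^c)k/n$ for large $n$. ∎

**Proof of Corollary 1.** Keep $p,a,b,\lambda$ as above. Take $N=n/h$, where $h>2^\nu$ is a fixed power of two for which $\boldsymbol g$ is defined. For large $n$, the first part of Lemma 2 gives at most $(a+r)2^{-b}N\le k$ coefficients. The entries of $\boldsymbol f_F$ are bounded by $1$, so the expansion lies in $\mathcal F'(k)$.

The same argument yields (11), whose right side now tends to $1/(5h)$. On the other hand, (1) is $O\{\exp(-p^c)\log n\}=o(1)$. ∎

**Random design.** In step 1, draw $n$ indices independently and uniformly, and generate a noisy response for each. The $L^2(P)$ loss is $n^{-1}\|\widehat{\boldsymbol f}-\boldsymbol f_F\|_2^2$, so (10) is unchanged.

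Given the indices, the precision of the observations on $F(v,z)$ is the sum of $g_u^2$ over sampled indices with prefix $(v,z)$. This sum has mean $1$, so it is at most $2$ with probability at least $1/2$. Lemma 3 therefore holds with $\frac23\Phi(-\sqrt2)$ in place of $1/5$. The rest of the proof is identical.

### B.3 Using limited independence

We show that a standard $D$-wise independent family is computed by small networks of depth two. The first layer is the evaluation map used by Guruswami et al. (2009) to construct expanders.

**Lemma 4.** *Let $m\ge2$ and $D=2^d$, and let $Q$ be the smallest power of two with $Q\ge dm$. There is a random function $F:\{0,1\}^m\to\{-1,1\}$ whose values are uniform and $D$-wise independent. Every realization is computed by a network with $r=2$, $\mu=1$, $w=Q$ and $s=d\log_2Q$.*

*Proof.* Let $\mathbb K=\mathbb F_Q[Y]/(H)$, where $H$ is irreducible of degree $m$. Identify a bit string $z$ with the element of $\mathbb K$ that has those bits as coefficients. Let $\operatorname{Tr}:\mathbb K\to\mathbb F_2$ be the trace. Draw $\kappa_0,\dots,\kappa_{D-1}$ independently and uniformly from $\mathbb K$, and put
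$$
F(z)=(-1)^{\operatorname{Tr}(\sum_{t<D}\kappa_tz^t)} .
$$
By polynomial interpolation, the values of $\sum_t\kappa_tz^t$ at any $D$ or fewer distinct points are independent and uniform. The same then holds for $F$.

For $q<d$, let $U_{q,z}\in\mathbb F_Q[Y]$ be the representative of $z^{2^q}$ of degree below $m$. For each $\alpha\in\mathbb F_Q$, define the symbol
$$
\zeta_\alpha=\big(U_{0,z}(\alpha),\dots,U_{d-1,z}(\alpha)\big)\in\mathbb F_Q^d .
$$
Squaring is additive in characteristic two, so $\zeta_\alpha$ is a sum of functions of single input bits. These $Q$ symbols form the first layer.

Write $t<D$ as $t=\sum_{q\in A(t)}2^q$. Then $z^t$ is represented by $\prod_{q\in A(t)}U_{q,z}$, which has degree below $dm\le Q$. Let $L_\alpha$, $\alpha\in\mathbb F_Q$, be the Lagrange polynomials on $\mathbb F_Q$. Interpolating and reducing modulo $H$ gives
$$
z^t=\sum_\alpha L_\alpha\prod_{q\in A(t)}U_{q,z}(\alpha)\qquad\text{in }\mathbb K.
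$$
Consequently,
$$
\operatorname{Tr}\Big(\sum_t\kappa_tz^t\Big)=\sum_\alpha\operatorname{Tr}\Big(L_\alpha\sum_t\kappa_t\prod_{q\in A(t)}U_{q,z}(\alpha)\Big).
$$
The summand indexed by $\alpha$ depends on $z$ only through $\zeta_\alpha$. This is the second layer. ∎

**Proof of Theorem 2.** Put $a=p-1$, $m=ab$ and $r=2$, and choose $N$ by (9). Then $N\ge2^bk/(4p)$. Also $ab+a\log a=O(p^{3/2})=o(\log n)$, uniformly in $p$ and $d$.

Draw $F(v,\cdot)$ from Lemma 4, independently for each $v$, and group the input bits into $a$ blocks. Since $b\ge1$, we have $\log Q\le C\log p$. With $\tau=b+s$,
$$
V\le Cd^3ab\log^2p,\qquad s\le\tau\le V,\qquad\tau\le Cbd\log p .
$$
It follows that
$$
V\tau\le Cab^2d^4\log^3p\le Cc_0^2a^2 .
$$
For a sufficiently small absolute constant $c_0$, this gives $a\ge C_2\sqrt{V\tau}$, which is (4). Proposition 1 and Lemma 2 now define the required prior $\pi$ on $\mathcal F(k)$.

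For (a), fix the noise. The loss $\|\widehat{\boldsymbol f}(\boldsymbol f_F+\boldsymbol\varepsilon)-\boldsymbol f_F\|_2^2$ is a polynomial of degree at most $D$ in the values of $F$. Its expectation is therefore the same as for fully independent signs. By Lemma 3, the average risk is at least $N/(5n)\ge2^bk/(20pn)$.

For (b), put $q=\lceil\log M\rceil$. Each inner product $\langle\boldsymbol f_F,\boldsymbol\phi_m\rangle$ is a linear combination of the signs, with coefficient vector of norm at most $1$. Since $2q\le D$, its $2q$th moment is that of a sum of independent signs. This moment is at most $(2q-1)!!\le q^q$. Jensen's inequality gives
$$
\mathbb E_\pi\max_m\langle\boldsymbol f_F,\boldsymbol\phi_m\rangle^2\le(Mq^q)^{1/q}\le eq .
$$
Finally, $\|\boldsymbol f_F\|_2^2=N$ by (3). ∎
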